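# A pathwise proof of adaptive posterior concentration in indirect Gaussian sequence space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johannes, Simoni and Schenk constructed a hierarchical sieve prior whose posterior concentrates exactly at the oracle rate in mildly ill-posed Gaussian sequence models. This note gives a short proof of their theorem. A posterior draw of the dimension is written as the maximiser of a randomly perturbed model selection criterion. The upper bound then follows from the strong law of large numbers, and the lower bound from Chebyshev's inequality. Two hypotheses of the original theorem, a balance of bias and variance and a growth condition on the oracle dimension, are not needed. The same argument gives the accompanying minimax and risk bounds.

*Keywords:* sieve prior, hierarchical Bayes, exact concentration rate, oracle inequality, Gumbel-max identity.

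## 1 Introduction

The accuracy of a series estimator in an inverse problem depends on where the series is cut, and the best cut depends on the unknown signal. A Bayesian can put a prior on the cut. The question is then whether the posterior does as well as an oracle who knows the signal.

We study this question in the indirect Gaussian sequence space model
$$Y_j=\lambda_j\theta^\circ_j+\sqrt\varepsilon\,\xi_j,\qquad j\in\mathbb N. \tag{1.1}$$
Here $\theta^\circ\in\ell_2$ is unknown, the $\lambda_j\ne0$ and $\varepsilon\in(0,1)$ are known, and the $\xi_j$ are i.i.d. $\mathcal N(0,1)$. Johannes, Simoni and Schenk (2016, 2020), henceforth JSS, use a Gaussian sieve prior with a random dimension $M$. Their main theorem states that, for the oracle rate $\Phi^\circ_\varepsilon$ and an explicit constant $K^\circ$,
$$\lim_{\varepsilon\to0}\mathbb E_{\theta^\circ}P_{\vartheta^M|Y}\big((K^\circ)^{-1}\Phi^\circ_\varepsilon\le\|\vartheta^M-\theta^\circ\|^2\le K^\circ\Phi^\circ_\varepsilon\big)=1. \tag{1.2}$$
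This is Theorem 4.2 of the 2016 version, whose numbering we use when citing JSS. Their proof starts from tail bounds for non-central $\chi^2$ variables and derives posterior tail bounds in each fixed dimension. It then confines $M$ to a window around the oracle dimension and sums over that window.

The closest other work concerns empirical Bayes mixtures of projections. Babenko and Belitser (2010, 2011) give upper and lower oracle bounds in the direct model, and Belitser (2017) treats mildly ill-posed problems. Their upper bounds are non-asymptotic and uniform over $\ell_2$, and come from estimating the expected posterior weight of each dimension and summing. For other priors, Gao and Zhou (2016) and Yano and Komaki (2016) reach minimax rates without logarithmic loss through tests and prior mass estimates. Loizeau (2020) studies the link between hierarchical priors and aggregation.

The proof of (1.2) given here uses no exponential inequality, no estimate of individual posterior weights and no union bound over dimensions. It rests on two observations.

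- A posterior draw of $M$ maximises a penalised criterion plus independent noise. Beyond a random index that depends on neither $\varepsilon$ nor $\theta^\circ$, the law of large numbers controls all the noise. The maximising property then gives an oracle inequality for the draw itself.
- The lower bound needs no information about $M$. A small $M$ leaves a large bias, and a large $M$ leaves a large posterior spread.

The ingredients are known. The representation of $M$ is the Gumbel-max identity (see Balog et al., 2017), which is also familiar from online learning, where it identifies exponential weights with a perturbed leader. Comparing a criterion at its optimiser and at a competitor is the usual first step in model selection (Barron, Birgé and Massart, 1999). Controlling ordered projections by the maximum of a noise process is standard as well (Cavalier and Golubev, 2006; Golubev, 2012). The contribution of this note is to combine them into a proof for the posterior of JSS.

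Section 2 describes the prior and the assumptions. Section 3 states two non-asymptotic bounds, and Section 4 gives the adaptation theorems. All proofs are in the appendix, and none uses a result of JSS.

## 2 Bayesian perspective

Changing the signs of the $Y_j$ if necessary, take $\lambda_j>0$. As in JSS, let
$$\Lambda_j:=\lambda_j^{-2},\qquad \Lambda_{(m)}:=\max_{j\le m}\Lambda_j,\qquad \overline\Lambda_m:=\frac1m\sum_{j\le m}\Lambda_j,$$
normalised by $\Lambda_1=1$, and let $G_\varepsilon:=\max\{1\le m\le\lfloor\varepsilon^{-1}\rfloor:\varepsilon\Lambda_{(m)}\le1\}$. We abbreviate
$$v_j:=\varepsilon\Lambda_j,\qquad u_m:=\max_{j\le m}v_j,\qquad V_m:=\sum_{j\le m}v_j.$$

**Sieve prior.** Fix means $\theta^\times\in\ell_2$, variances $\varsigma_j>0$ and a constant $C_\lambda\ge1$. Given $M=m$, the coordinates of $\vartheta^M$ are independent. They have law $\mathcal N(\theta_j^\times,\varsigma_j)$ for $j\le m$ and equal $\theta^\times_j$ for $j>m$. With $\sigma_j:=(v_j^{-1}+\varsigma_j^{-1})^{-1}$, the prior on $M$ is
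$$p_M(m)\propto e^{-3C_\lambda m/2}\prod_{j\le m}(\varsigma_j/\sigma_j)^{1/2},\qquad 1\le m\le G_\varepsilon.$$

**Posterior distribution.** Put $\delta:=\theta^\circ-\theta^\times$ and
$$w_j:=\frac{\sigma_j}{v_j}=\frac{\varsigma_j}{\varsigma_j+v_j},\qquad \mu_j:=\frac{\delta_j}{\sqrt{v_j}},\qquad Z_j:=\frac{Y_j-\lambda_j\theta_j^\times}{\sqrt\varepsilon}.$$
Under (1.1) we have $Z_j=\mu_j+\xi_j$. By conjugacy, given $Y$ and $M=m$, the first $m$ coordinates of $\vartheta^M$ are independent and normal, with means $\theta^Y_j:=\theta_j^\times+w_j\sqrt{v_j}Z_j$ and variances $\sigma_j$.

Including coordinate $j$ in the sieve changes the marginal law of $Z_j$ from $\mathcal N(0,1)$ to $\mathcal N(0,\varsigma_j/\sigma_j)$. This multiplies the marginal likelihood by $(\sigma_j/\varsigma_j)^{1/2}e^{w_jZ_j^2/2}$. Hence
$$p_{M|Y}(m)\propto e^{S_m},\qquad S_m:=\frac12\sum_{j\le m}(w_jZ_j^2-3C_\lambda). \tag{2.1}$$
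For the improper prior $\varsigma_j=\infty$, these formulas with $w_j=1$ define the posterior.

**Assumption A.1.** *There is $d>0$ such that $\varsigma_j\ge d\sqrt{v_j}$ for all $j\le G_\varepsilon$ and $\varepsilon\in(0,1)$.*

**Assumption A.P.** *There are $B_\lambda,L_\lambda\ge1$ such that $\Lambda_{(k)}\le B_\lambda C_\lambda\Lambda_k$ and $\Lambda_{(k)}\le L_\lambda\overline\Lambda_k$ for all $k$.*

The first assumption is that of JSS. The second holds throughout their setting $\lambda_j^2\asymp j^{-2a}$, with the same $L_\lambda$. One can take $B_\lambda=1$ whenever
$$\sup_{j>k}\lambda_j^2\le C_\lambda\min_{j\le k}\lambda_j^2\quad\text{for all }k, \tag{2.2}$$
and in particular for every non-increasing $\lambda$. Condition (2.2) is their condition (i) on $C_\lambda$, written for a general sequence in place of $j^{-2a}$.

Both assumptions are in force from now on. We write $B,C,L$ for $B_\lambda,C_\lambda,L_\lambda$, and set $\tau:=1+1/d$. For $j\le G_\varepsilon$ we have $v_j/\varsigma_j\le\sqrt{v_j}/d\le1/d$, so
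$$1/\tau\le w_j\le1,\qquad (1-w_j)^2\le v_j/d^2. \tag{2.3}$$
Assumption A.P reads
$$u_k\le BCv_k,\qquad ku_k\le LV_k. \tag{2.4}$$
If $k>G_\varepsilon$, then $k\varepsilon>1$ or $u_k>1$. Since $u_k\ge\varepsilon$, both cases give $ku_k>1$. Thus
$$k>G_\varepsilon\ \Longrightarrow\ LV_k>1. \tag{2.5}$$

## 3 Posterior consistency

Let $(\eta_j)$ be i.i.d. standard normal and $(T_m)$ i.i.d. standard exponential, with $\xi,\eta,T$ independent. Put $g_m:=-\log T_m$. These three sequences serve for all $\varepsilon$ and $\theta^\circ$, and $\mathbb P,\mathbb E$ refer to their joint law.

**Lemma 3.1 (A posterior draw).** *Define*
$$M:=\operatorname*{arg\,max}_{1\le m\le G_\varepsilon}(S_m+g_m),\qquad \vartheta^M_j:=\begin{cases}\theta_j^Y+\sqrt{\sigma_j}\,\eta_j,&j\le M,\\ \theta_j^\times,&j>M.\end{cases}$$
*Then the conditional law of $\vartheta^M$ given $Y$ is the posterior $P_{\vartheta^M|Y}$.*

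We use this version from now on, so that $\mathbb E_{\theta^\circ}P_{\vartheta^M|Y}(\cdot)=\mathbb P(\vartheta^M\in\cdot)$. With $\mathfrak b_m:=\sum_{j>m}\delta_j^2$, the loss is
$$\|\vartheta^M-\theta^\circ\|^2=\mathfrak b_M+Q_M,\qquad Q_m:=\sum_{j\le m}\big(\theta^Y_j-\theta_j^\circ+\sqrt{\sigma_j}\,\eta_j\big)^2. \tag{3.1}$$
We measure the noise by
$$R_n:=\max_{1\le i\le n}\Big\{\Big|\sum_{j\le i}(\xi_j^2-1)\Big|+\Big|\sum_{j\le i}(\eta_j^2-1)\Big|+|g_i|\Big\}.$$
By the strong law of large numbers for $\xi_j^2$, $\eta_j^2$ and $|g_j|$, the expression in braces is almost surely $o(i)$. Hence $R_n=o(n)$, and
$$N:=\min\{k\ge1:\ R_n\le n/(8L)\text{ for all }n\ge k\}$$
is almost surely finite. It depends on neither $\varepsilon$ nor $\theta^\circ$. Set
$$K:=71\,\tau CL.$$

**Proposition 3.2 (Pathwise oracle inequality).** *Let $\|\delta\|^2\le r$. Almost surely, for every integer $k\ge N\vee(r/d^2)$,*
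$$\|\vartheta^M-\theta^\circ\|^2\le\big(K+rL\,\mathbb 1_{\{k>G_\varepsilon\}}\big)\,[B\mathfrak b_k\vee V_k].$$

**Proposition 3.3 (Posterior spread).** *For every integer $k\ge1$,*
$$\mathbb P\Big(M\ge k,\ \|\vartheta^M-\theta^\circ\|^2<\frac{V_k}{2\tau}\ \Big|\ Y\Big)\le\frac{16\tau L}{k}.$$

## 4 Adaptive Bayesian approach

### 4.1 Oracle concentration rate

Let $\Phi^\circ_\varepsilon:=\min_{m\ge1}[\mathfrak b_m\vee V_m]$, and let $m^\circ_\varepsilon$ be the smallest minimiser. It exists because $V_m\ge m\varepsilon/L\to\infty$.

**Theorem 4.1 (Oracle posterior concentration rate).** *If $\mathfrak b_m>0$ for all $m$, then*
$$\lim_{\varepsilon\to0}\mathbb E_{\theta^\circ}P_{\vartheta^M|Y}\Big(\frac{\Phi^\circ_\varepsilon}{2\tau}\le\|\vartheta^M-\theta^\circ\|^2\le BK\Phi^\circ_\varepsilon\Big)=1.$$

**Remark (Hypotheses).** JSS assume that $(\log G_\varepsilon)/m^\circ_\varepsilon\to0$. They also impose their Assumption A.4, that $[\mathfrak b_{m^\circ_\varepsilon}\wedge V_{m^\circ_\varepsilon}]/\Phi^\circ_\varepsilon$ has a positive infimum $\kappa^\circ$ over small $\varepsilon$. The first condition alone implies ours, since $G_\varepsilon\to\infty$ while $\mathfrak b_m=0$ forces $m_\varepsilon^\circ\le m$.

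Our condition is also necessary. If $\mathfrak b_m=0$ for some $m$, then $\Phi^\circ_\varepsilon=O(\varepsilon)$. The first coordinate has a Gaussian posterior of variance at least $\varepsilon/\tau$, so (1.2) fails for every constant.

**Remark (Constants).** The constant of JSS is
$$K^\circ=10\big(\tau\vee\|\delta\|^2/d^2\big)L^2\big(8C\tau\vee D^\circ\Lambda_{(D^\circ)}\big),\qquad D^\circ=\lceil5L/\kappa^\circ\rceil.$$
Thus $K^\circ\ge80\tau^2CL^2\ge K\ge2\tau$, and under (2.2) Theorem 4.1 gives (1.2) with their constant. If $\lambda_j^2\asymp j^{-2a}$ but $C_\lambda$ violates (2.2), it gives (1.2) with the constant $BK$. Some such change is unavoidable: Appendix C shows that (1.2) with the displayed $K^\circ$ can then be false.

**Theorem 4.2 (Oracle optimal Bayes estimator).** *Let $\widehat\theta:=\mathbb E[\vartheta^M|Y]$. For each $r>0$ there is $K'=K'(\lambda,B,C,L,d,r)<\infty$ such that, whenever $\|\theta^\circ-\theta^\times\|^2\le r$ and $\varepsilon\in(0,1)$,*
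$$\mathbb E_{\theta^\circ}\|\widehat\theta-\theta^\circ\|^2\le K'\Phi^\circ_\varepsilon.$$

### 4.2 Minimax concentration rate

Let $\mathfrak a$ be a positive non-increasing sequence with $\mathfrak a_1=1$ and limit zero. Define
$$\Theta^r_{\mathfrak a}:=\Big\{\theta:\sum_j(\theta_j-\theta_j^\times)^2/\mathfrak a_j\le r\Big\},\qquad \Phi^\star_\varepsilon:=\min_{m\ge1}[\mathfrak a_m\vee V_m],$$
and let $m^\star_\varepsilon$ be the smallest minimiser.

**Theorem 4.3 (Minimax posterior concentration and risk).**

*(i) For each $\theta^\circ\in\Theta^r_{\mathfrak a}$,*
$$\lim_{\varepsilon\to0}\mathbb E_{\theta^\circ}P_{\vartheta^M|Y}\big(\|\vartheta^M-\theta^\circ\|^2\le K\Phi^\star_\varepsilon\big)=1.$$

*(ii) Uniformly over the class,*
$$\lim_{\varepsilon\to0}\inf_{\theta^\circ\in\Theta^r_{\mathfrak a}}\mathbb E_{\theta^\circ}P_{\vartheta^M|Y}\big(\|\vartheta^M-\theta^\circ\|^2\le K(1\vee Br)\Phi^\star_\varepsilon\big)=1.$$

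*(iii) For all $\varepsilon\in(0,1)$,*
$$\sup_{\theta^\circ\in\Theta^r_{\mathfrak a}}\mathbb E_{\theta^\circ}\|\widehat\theta-\theta^\circ\|^2\le K'(1\vee r)\Phi^\star_\varepsilon.$$

Theorems 4.2 and 4.3 contain Theorems 4.3–4.5 of JSS, without their logarithmic conditions. The constant in (i) is smaller than their $K^\star\ge128\tau^2CL^2$. In (ii), a fixed constant replaces their diverging factor $K_\varepsilon$. Their Assumption A.3, under which $\Phi^\star_\varepsilon$ is known to be the minimax rate, is not needed for these upper bounds.

**Remark (Model selection).** For the improper prior, $-S_m$ is the penalised contrast through which JSS compare their estimator with model selection. Lemma 3.1 makes the comparison exact: deleting $g$ and $\eta$ turns the posterior draw into the model selection estimator.

## Appendix

### A Proofs for Section 3

**Proof of Lemma 3.1.** Given $Y$, the variables $T_me^{-S_m}$, $m\le G_\varepsilon$, are independent and exponential with rates $e^{S_m}$. The index of the smallest is almost surely unique and equals $M$. Therefore
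$$\mathbb P(M=m\mid Y)=\int_0^\infty e^{S_m}\exp\Big(-t\sum_{k\le G_\varepsilon}e^{S_k}\Big)\mathrm dt=\frac{e^{S_m}}{\sum_{k\le G_\varepsilon}e^{S_k}},$$
which is (2.1). Since $\eta$ is independent of $(Y,M)$, the coordinates have the required law given $(Y,M)$. ∎

**Proof of Proposition 3.2.** Write $\Psi:=B\mathfrak b_k\vee V_k$ and $n:=M\vee k$.

*Step 1: $V_n\le6\Psi$.* We may assume $M>k$. Let $k\le i<M$. The maximising property gives $2(S_i-S_M)\le2(g_M-g_i)$. Since $w_jZ_j^2\le2\mu_j^2+2\xi_j^2$ and $3C\ge C+2$, it follows that
$$\sum_{i<j\le M}(C-2\mu_j^2)\le2\sum_{i<j\le M}(\xi_j^2-1)+2(g_M-g_i)\le4R_M\le\frac M{2L}.$$
As $u$ is non-decreasing, for each $t\in[0,u_M)$ the set $\{j:k<j\le M,\ u_j>t\}$ is one of these intervals $(i,M]$. Integrating over $t$ and using (2.4), we obtain
$$\sum_{k<j\le M}u_j(C-2\mu_j^2)\le\frac{Mu_M}{2L}\le\frac{V_M}2.$$
Now $u_j\ge v_j$ and $u_j\mu_j^2\le BC\delta_j^2$, so the left side is at least $C(V_M-V_k-2B\mathfrak b_k)$. Since $C\ge1$, this gives $V_M\le2V_k+4B\mathfrak b_k\le6\Psi$.

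*Step 2: the term $Q_M$.* The $j$th summand of $Q_M$ is the square of
$$-(1-w_j)\delta_j+w_j\sqrt{v_j}\,\xi_j+\sqrt{w_jv_j}\,\eta_j.$$
By (2.3) it is at most $3v_j(\delta_j^2/d^2+\xi_j^2+\eta_j^2)$. Using $r/d^2\le n$, $R_n\le n/8$ and Step 1,
$$Q_M\le3u_n(r/d^2+2n+R_n)\le10\,nu_n\le10LV_n\le60L\Psi.$$

*Step 3: the term $\mathfrak b_M$.* If $M\ge k$, then $\mathfrak b_M\le\Psi$. If $k>G_\varepsilon$, then $\mathfrak b_M\le r\le rL\Psi$ by (2.5). In the remaining case $M<k\le G_\varepsilon$, the maximising property gives
$$\sum_{M<j\le k}w_jZ_j^2\le3Ck+2(g_M-g_k)\le3Ck+4R_k\le\tfrac72Ck.$$
Since $\mu_j^2\le2\tau w_jZ_j^2+2\xi_j^2$, it follows that
$$\sum_{M<j\le k}\mu_j^2\le7\tau Ck+2(k+R_k)\le10\tau Ck. \tag{$*$}$$
For $j\le k$ we have $\delta_j^2\le u_k\mu_j^2$, so $\mathfrak b_M\le\mathfrak b_k+10\tau C\,ku_k\le11\tau CL\Psi$.

Adding Steps 2 and 3 in (3.1) proves the claim. ∎

**Proof of Proposition 3.3.** The event is empty if $k>G_\varepsilon$, so let $k\le G_\varepsilon$. On $\{M\ge k\}$ the loss is at least $Q_k$. With $\alpha_j:=\theta_j^Y-\theta_j^\circ$,
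$$q:=\mathbb E[Q_k|Y]=\sum_{j\le k}(\alpha_j^2+\sigma_j)\ge\frac{V_k}\tau,\qquad \operatorname{Var}(Q_k|Y)=\sum_{j\le k}(4\alpha_j^2\sigma_j+2\sigma_j^2)\le4u_kq.$$
Chebyshev's inequality and (2.4) give $\mathbb P(Q_k<q/2\mid Y)\le16u_k/q\le16\tau L/k$. ∎

### B Proofs for Section 4

**Proof of Theorem 4.1.** For each fixed $m$ we have $\limsup_{\varepsilon\to0}\Phi^\circ_\varepsilon\le\mathfrak b_m$, so $\Phi^\circ_\varepsilon\to0$. Since $\mathfrak b_{m^\circ_\varepsilon}\le\Phi^\circ_\varepsilon$ and every $\mathfrak b_m$ is positive, $m^\circ_\varepsilon\to\infty$.

For small $\varepsilon$ we thus have $m^\circ_\varepsilon\ge\|\delta\|^2/d^2$, and $m^\circ_\varepsilon\le G_\varepsilon$ by (2.5). Proposition 3.2 with $k=m^\circ_\varepsilon$ yields
$$\mathbb P\big(\|\vartheta^M-\theta^\circ\|^2>BK\Phi^\circ_\varepsilon\big)\le\mathbb P(N>m^\circ_\varepsilon)\to0.$$

For the lower bound, let $k$ be the least integer with $V_k\ge\Phi^\circ_\varepsilon$. Then $k\ge m^\circ_\varepsilon$, because $V$ is strictly increasing and $V_{m^\circ_\varepsilon}\le\Phi^\circ_\varepsilon$. If $M<k$, then $V_M<\Phi^\circ_\varepsilon\le\mathfrak b_M\vee V_M$, so the loss is at least $\mathfrak b_M\ge\Phi^\circ_\varepsilon$. Proposition 3.3 covers the case $M\ge k$. Hence
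$$\mathbb P\big(\|\vartheta^M-\theta^\circ\|^2<\Phi^\circ_\varepsilon/(2\tau)\big)\le16\tau L/m^\circ_\varepsilon\to0.\qquad∎$$

**Proof of Theorem 4.2.** Put $N':=N\vee\lceil r/d^2\rceil$. Jensen's inequality and Proposition 3.2 with $k=m^\circ_\varepsilon\vee N'$ give
$$\mathbb E_{\theta^\circ}\|\widehat\theta-\theta^\circ\|^2\le\mathbb E\|\vartheta^M-\theta^\circ\|^2\le(K+rL)\big(B\Phi^\circ_\varepsilon+\mathbb EV_{N'}\big).$$
We have $\varepsilon=V_1\le\Phi^\circ_\varepsilon$, and $V_{N'}/\varepsilon=\sum_{j\le N'}\Lambda_j$ depends on neither $\varepsilon$ nor $\theta^\circ$. It remains to show that this sum is integrable.

By (2.4), $V_m-V_{m-1}\le LV_m/m$. Hence $V_m\le e^{2L/m}V_{m-1}$ for $m\ge2L$, and so $\sum_{j\le m}\Lambda_j=O(m^{2L})$. It therefore suffices that $N$ has all moments.

Fix an integer $p\ge3$. In the expansion of $\mathbb E\big(\sum_{j\le i}(\xi_j^2-1)\big)^{2p}$, a term vanishes if some index occurs exactly once, and only $O(i^p)$ terms remain. The same holds for $\eta$, and $g_1$ has all moments. Bounding the maximum by a sum gives $\mathbb ER_n^{2p}=O(n^{p+1})$. By Markov's inequality,
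$$\mathbb P(N>k)\le\sum_{n\ge k}\mathbb P\big(R_n>n/(8L)\big)=O(k^{2-p}).$$
As $p$ is arbitrary, $N$ has all moments. ∎

**Proof of Theorem 4.3.** As in the proof of Theorem 4.1, $\Phi^\star_\varepsilon\to0$ and $m^\star_\varepsilon\to\infty$. Hence $r/d^2\le m^\star_\varepsilon\le G_\varepsilon$ for small $\varepsilon$, and $\mathbb P(N>m^\star_\varepsilon)\to0$. None of this involves $\theta^\circ$.

For $\theta^\circ\in\Theta^r_{\mathfrak a}$ we have $\|\delta\|^2\le r$ and
$$\mathfrak b_m/\mathfrak a_m\le\sum_{j>m}\delta_j^2/\mathfrak a_j\le r.$$
Proposition 3.2 with $k=m^\star_\varepsilon$ gives (ii). For fixed $\theta^\circ$, the middle sum tends to zero as $m\to\infty$. Thus $B\mathfrak b_{m^\star_\varepsilon}\le\Phi^\star_\varepsilon$ for small $\varepsilon$, and the same proposition gives (i). Finally, $\Phi^\circ_\varepsilon\le(1\vee r)\Phi^\star_\varepsilon$, so (iii) follows from Theorem 4.2. ∎

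### C The role of condition (2.2)

This example is not used in the proofs above. It shows that the explicit constant $K^\circ$ cannot be kept if $C_\lambda$ is unrelated to the actual sequence $\lambda$.

Fix $B\ge1$ and take $\theta^\times=0$ and $\varsigma_j=d=C=1$. For $j\in\{2,4,8,\dots\}$, let $\Lambda_j=j/B$ and $\delta_j^2=1/j$. For all other $j$, let $\Lambda_j=j$ and $\delta_j=0$. Then $\lambda_j^2\asymp j^{-1}$, $\|\delta\|=1$, $G_\varepsilon=\lfloor1/\varepsilon\rfloor$, and
$$\Lambda_{(m)}\le m,\qquad \varepsilon m^2/4\le V_m\le\varepsilon m^2,\qquad 1/m\le\mathfrak b_m\le2/m.$$
So $L=4$ is admissible. With constants independent of $B$, we have $m^\circ_\varepsilon\asymp\varepsilon^{-1/3}$, $\Phi^\circ_\varepsilon\asymp\varepsilon^{1/3}$ and $\kappa^\circ\asymp1$. In particular, $(\log G_\varepsilon)/m^\circ_\varepsilon\to0$, and $K^\circ$ is bounded uniformly in $B$.

For small $\varepsilon$, let $k$ be the largest power of two with $20\varepsilon k^3<B$. Then $k\le G_\varepsilon$ and $\mu_k^2=B/(\varepsilon k^2)>20k$. By $(*)$, $M\ge k$ on the event $\{N\le k\}$. Proposition 3.3 now shows that, with probability tending to one, the loss is at least $V_k/4\asymp B^{2/3}\Phi^\circ_\varepsilon$. For large $B$ this exceeds $K^\circ\Phi^\circ_\varepsilon$.
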